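# Certified Krylov projection for Riccati inequalities that are dissipative up to low rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard projection methods for large algebraic Riccati equations can return a feedback that does not stabilize. We consider a possibly unstable coefficient matrix that is negative definite on the orthogonal complement of a small subspace containing the input and output directions. We prove that one rational Krylov subspace serves for all strict Riccati inequalities with these data, whatever the size and sign of the quadratic term. Kalman–Yakubovich–Popov inequalities and simultaneous families of inequalities are included. A positive semidefinite solution of the large inequality gives a solution of the projected one, and an explicit Schur complement turns projected solutions into exact solutions of the large inequality. Each passage reduces the margin of strictness by an explicit factor. In the sectorial case the required dimension is polylogarithmic in the condition number and in the ratio of the solution norm to the margin. In the symmetric case its leading constant is asymptotically optimal. For the Riccati equation of a stabilizable system in this class, we obtain a low-rank method whose output is guaranteed to be stabilizing, with a certified cost and a bound on the number of steps that does not grow with the control gain.

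## 1 Introduction

Consider the algebraic Riccati equation
$$
\mathcal R(X):=AX+XA^T-XBB^TX+C^TC=0, \tag{1}
$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$, $C\in\mathbb R^{q\times n}$ and $p+q\ll n$. For large $n$ one computes a low-rank approximation $Z$ of the solution. In control applications $Z$ must be *stabilizing*, that is, $A-ZBB^T$ must be stable.

The main solvers are inexact Newton–Kleinman methods [7, 13], ADI-type methods [3, 20] and projection methods [9, 16, 22]. See [4] for a comparison and [6] for indefinite quadratic terms. What is known about the stability of a finite iterate is conditional:

- It is assumed in [7], and it is derived in [13] from semidefinite conditions on the inner residuals.
- For projection methods it follows from perturbation arguments once the error or residual is small enough [22, 23]. The threshold in [22, Corollary 4.3] involves the unknown closed loop.

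Palitta [21] observed that Krylov subspaces are invariant under the feedback terms of the Newton–Kleinman iteration, so that one space serves all the Newton steps. He also pointed out the lack of an a priori stability guarantee for projection methods, and stated one for his method when $A$ is negative definite and $\mathrm{Range}(B)\subseteq\mathrm{Range}(C^T)$. That statement fails in general, as Example 2 shows.

In this paper we show that feedback invariance does lead to a guarantee, for a much larger class of problems than (1). We work with strict inequalities such as $\mathcal R(X)\le-\varepsilon I$, whose solutions certify stability and performance. We assume that $A$ is negative definite on the orthogonal complement of an $\ell$-dimensional subspace, and that the remaining terms act only through that subspace. These terms are otherwise arbitrary. The results are as follows.

1. Once a computable ADI residual is small relative to the margin and the solution norm, semidefinite solutions pass in both directions between the large and the projected inequality (Theorem 8 and Corollary 9). Neither the subspace nor the map depends on the remaining terms.
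2. The same construction compresses smooth coercive solutions of Hamilton–Jacobi inequalities, under a linear bound on the gradient (Theorem 10).
3. For a subspace that must serve all these inequalities, the dimension is asymptotically optimal in the symmetric case, including the constant $2/\pi^2$ (Theorem 11).
4. If $(A,B)$ is stabilizable, a modified Galerkin method returns a stabilizing low-rank solution with two-sided cost bounds (Theorem 12). It needs no initial stabilizing feedback. For negative definite $A$, the number of steps has a bound independent of $B$ (Corollary 13).

The main tool is an infimal convolution whose penalty is a low-rank ADI approximation of a Gramian. Infimal convolution is a classical way to regularize solutions of Hamilton–Jacobi equations [19], and for matrices it is a shorted operator [1]. Comparing two trajectories through a quadratic function is the idea of approximate simulation [14]. Lyapunov functions built from a few coordinates and a tail energy appear in [15]. Robust control also certifies reduced-order designs [5, 12], but for dynamic output feedback and with a required model accuracy that depends on the design. To our knowledge, the ADI penalty and the resulting uniform reduction theorem are new.

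Section 2 introduces the inequalities. Section 3 contains the reduction theorem, its nonlinear version and the lower bound. Section 4 applies the theorem to (1). Section 5 shows how standard projection can fail, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $M^\dagger$ for the pseudoinverse and $W(M)$ for the field of values. Symmetric matrices are compared in the semidefinite order. A nonsymmetric $A$ is called negative definite if $A+A^T<0$. The pair $(A,B)$ is stabilizable if $A-KB^T$ is stable for some $K$. Arithmetic is exact throughout.

## 2 Riccati inequalities

Let $U\in\mathbb R^{n\times\ell}$, $\ell<n$, have orthonormal columns, and let $[U,U_\perp]$ be orthogonal. Put
$$
P=I-UU^T,\qquad A_{12}=U^TAU_\perp,\qquad A_{21}=U_\perp^TAU,\qquad A_{22}=U_\perp^TAU_\perp .
$$
The following assumption is in force in Sections 2–4.

**Assumption 1.** There is $\mu>0$ such that $x^TAx\le-\mu\|x\|^2$ whenever $U^Tx=0$.

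If $A$ is negative definite, every $U$ qualifies. In general it suffices that $\mathrm{Range}(U)$ contain the eigenvectors of $A+A^T$ with nonnegative eigenvalues. We set
$$
\gamma=\max\{1,\|A_{12}\|/\mu\},\qquad \kappa=\|A\|/\mu\ \ge\gamma .
$$

**Definition 2.** Let $h:\mathbb R^\ell\times\mathbb R^\ell\to[-\infty,\infty]$ be any function, let $\varepsilon\ge0$, and let $\mathcal V\supseteq\mathrm{Range}(U)$ be a subspace. A symmetric $X\ge0$ is an *$\varepsilon$-supersolution for $h$ on $\mathcal V$* if $\mathrm{Range}(X)\subseteq\mathcal V$ and
$$
2x^TAXx+h(U^Tx,\,U^TXx)\le-\varepsilon\|x\|^2\qquad\text{for all }x\in\mathcal V. \tag{2}
$$
If $\mathcal V$ is not mentioned, it is $\mathbb R^n$.

Let $V$ be an orthonormal basis of $\mathcal V$ and write $X=VYV^T$. Then (2) is the Galerkin projection of the large inequality: the data $(A,U,X)$ are replaced by $(V^TAV,V^TU,Y)$.

With $B=Ub$ and $C^T=Uc$, Definition 2 covers the following problems. See [10] for their role in control.

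- **Linear-quadratic control.** The choice $h(v,w)=\|c^Tv\|^2-\|b^Tw\|^2$ gives $\mathcal R(X)\le-\varepsilon I$.
- **$H_\infty$ control.** Adding $\|d^Tw\|^2$ gives the indefinite quadratic term $X(DD^T-BB^T)X$, where $D=Ud$.
- **Kalman–Yakubovich–Popov inequalities.** Take $h(v,w)=\sup_u\{v^TQv+2u^T(b^Tw+S^Tv)-u^TRu\}$. The matrix $R$ may be singular.
- **Uncertain and switched systems.** Adding $2v^T\Theta w$ replaces $A$ by $A+U\Theta U^T$. Any family of inequalities with a common unknown is expressed by the supremum of their functions $h$.

We recall some facts about (1). If $(A,B)$ is stabilizable and $\varepsilon\ge0$, the equation $\mathcal R(X)+\varepsilon I=0$ has a maximal symmetric solution $X(\varepsilon)\ge0$. It is stabilizing if $\varepsilon>0$, and also for $\varepsilon=0$ under the usual detectability condition [18].

For a stabilizing $Z$, let $J(Z)$ solve
$$
(A-ZBB^T)J+J(A-ZBB^T)^T+ZBB^TZ+C^TC=0 .
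$$
Then $x_0^TJ(Z)x_0$ is the cost $\int_0^\infty(\|Cx\|^2+\|u\|^2)\,dt$ of the feedback $u=-B^TZx$ for the system $\dot x=A^Tx+Bu$, $x(0)=x_0$. The next lemma is standard.

**Lemma 3.** *Let $Z\ge0$ and $\mathcal R(Z)\le-\varepsilon I$ with $\varepsilon>0$. Then $A-\theta ZBB^T$ is stable for all $\theta\ge1/2$. Moreover, $X(\varepsilon)\le Z$ and $X(0)\le J(Z)\le Z$.*

*Proof.* With $A_\theta=A-\theta ZBB^T$ we have
$$
A_\theta Z+ZA_\theta^T=\mathcal R(Z)-C^TC-(2\theta-1)ZBB^TZ<0 .
$$
Testing with a left eigenvector shows that $A_\theta$ is stable.

Let $\mathcal L(S)=A_1S+SA_1^T$. For symmetric $S$,
$$
\mathcal L(S-J(Z))=\mathcal R(S)+(S-Z)BB^T(S-Z).
$$
Hence $\mathcal L$ maps each of $Z-X(\varepsilon)$, $J(Z)-X(0)$ and $Z-J(Z)$ to a negative semidefinite matrix. Since $A_1$ is stable, these three matrices are positive semidefinite. ∎

## 3 A projection framework for inequalities

### 3.1 The rational Krylov subspace

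Given shifts $s_1,\dots,s_m>0$, apply the low-rank ADI recurrence [8] to the pair $(A_{22},A_{21})$:
$$
W_0=A_{21},\qquad H_j=(A_{22}-s_jI)^{-1}W_{j-1},\qquad W_j=W_{j-1}+2s_jH_j. \tag{3}
$$
Define
$$
\mathcal K_m=\mathrm{Range}[U,U_\perp H_1,\dots,U_\perp H_m],\qquad
\Lambda=\sum_{j=1}^m2s_j\,U_\perp H_jH_j^TU_\perp^T,\qquad \varrho_m=\|W_m\|.
$$
Then $\dim\mathcal K_m\le\ell+m\,\mathrm{rank}(A_{21})$, $\Lambda\ge0$, and $\mathrm{Range}(\Lambda)\subseteq\mathcal K_m\cap\mathrm{Range}(P)$. These objects do not change when $A$ is replaced by $A+UK^T$. This is the form of feedback invariance that we use.

**Proposition 4.** *For every $e\in\mathrm{Range}(P)$,*
$$
2e^TA\Lambda e\le\varrho_m^2\|e\|^2-\|U^TA^Te\|^2. \tag{4}
$$
*If no shift is an eigenvalue of $A$, then $\mathcal K_m$ is contained in the rational Krylov subspace*
$$
\mathrm{Range}\Big[U,\ (A-s_1I)^{-1}U,\ \dots,\ \prod_{j=1}^m(A-s_jI)^{-1}U\Big].
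$$

*Proof.* From $W_{j-1}=(A_{22}-s_jI)H_j$ and $W_j=(A_{22}+s_jI)H_j$ we get
$$
W_jW_j^T-W_{j-1}W_{j-1}^T=2s_j\,(A_{22}H_jH_j^T+H_jH_j^TA_{22}^T).
$$
Summing over $j$ and evaluating at $U_\perp^Te$ gives (4).

Next, (3) yields
$$
(A-s_jI)(U_\perp H_j-U)=U(A_{12}H_j-U^TAU+s_jI)+\sum_{i<j}2s_iU_\perp H_i .
$$
Thus $\mathcal K_j\subseteq\mathcal K_{j-1}+(A-s_jI)^{-1}\mathcal K_{j-1}$, and the inclusion follows by induction. ∎

The decay of $\varrho_m$ is classical.

**Proposition 5.** *(i) If $A_{22}$ is symmetric, the $m$ Zolotarev shifts for $[\mu,\kappa\mu]$ give*
$$
\varrho_m\le2\|A_{21}\|\exp\Big(-\frac{\pi^2m}{2\log(4\kappa)}\Big).
$$
*(ii) Let $|\arg(-z)|\le\omega<\pi/2$ on $W(A_{22})$. Then $k$ cycles of the shifts $2^j\mu$, $j=0,\dots,\lceil\log_2\kappa\rceil$, give*
$$
\varrho_m\le(1+\sqrt2)\|A_{21}\|\,e^{-0.9\,k\cos\omega}.
$$

*Proof.* We have $W_m=r(A_{22})A_{21}$ with $r(z)=\prod_j(z+s_j)/(z-s_j)$. For the Zolotarev shifts, $|r|^2\le4\exp(-\pi^2m/\log(4\kappa))$ on $[-\kappa\mu,-\mu]$; see [2, Section 3]. This proves (i).

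In (ii), let $z\in W(A_{22})$, so that $\mu\le|z|\le\kappa\mu$. Every factor of $r(z)$ has modulus at most one. Each cycle contains a shift $s$ with $2^{-1/2}\le|z|/s\le2^{1/2}$. For this shift,
$$
\Big|\frac{z+s}{z-s}\Big|^2=\frac{1-a}{1+a}\le e^{-2a},\qquad a=\frac{2s|\mathrm{Re}\,z|}{|z|^2+s^2}\ge0.9\cos\omega .
$$
It remains to apply the bound $\|r(A_{22})\|\le(1+\sqrt2)\max_{W(A_{22})}|r|$ of [11]. ∎

### 3.2 The reduction theorem

For $X\ge0$ and $t>0$ define
$$
\Phi_t(X)=X-XP\,(PXP+t\Lambda)^\dagger PX. \tag{5}
$$

**Proposition 6.** *For every $y\in\mathbb R^n$,*
$$
y^T\Phi_t(X)y=\min\big\{x^TXx+t(y-x)^T\Lambda(y-x)\ :\ U^Tx=U^Ty\big\}. \tag{6}
$$
*The map $\Phi_t$ preserves the semidefinite order, $0\le\Phi_t(X)\le X$, and $\mathrm{Range}(\Phi_t(X))\subseteq\mathcal K_m$.*

*If a subspace $\mathcal V$ contains $\mathcal K_m$ and $\mathrm{Range}(X)$, then for every $y\in\mathbb R^n$ there is $x\in\mathcal V$ with*
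$$
U^Tx=U^Ty,\qquad Xx=\Phi_t(X)y,\qquad PXx=t\Lambda(y-x). \tag{7}
$$

*Proof.* Let $M=PXP+t\Lambda$. Since $X\ge0$ and $\Lambda\ge0$,
$$
\mathrm{Range}(PX)\subseteq\mathrm{Range}(PXP)\subseteq\mathrm{Range}(M)\subseteq\mathrm{Range}(P).
$$
Write $x=y-e$ with $e\in\mathrm{Range}(P)$. The objective in (6) becomes $y^TXy-2e^TPXy+e^TMe$, which is minimized by $e=M^\dagger PXy$. This gives (6) and the first two identities in (7). The third is the equation $Me=PXy$.

Replacing $x$ by its orthogonal projection onto $\mathcal V$ does not change $U^Tx$, $Xx$ or $\Lambda x$. We may therefore take $x\in\mathcal V$.

The order properties follow from (6). If $y\perp\mathcal K_m$, then $x=0$ is feasible and has value zero. Hence $\Phi_t(X)y=0$, which proves the statement about the range. ∎

Given a margin $\varepsilon>0$ and a norm bound $\xi>0$, we use the parameters
$$
t=\frac{2\xi^2}{\varepsilon},\qquad \delta=\frac{\varepsilon}{4\mu\gamma^2},\qquad \varepsilon'=\frac{\varepsilon}{8\gamma^2}, \tag{8}
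$$
and the condition
$$
6\gamma\xi\varrho_m\le\varepsilon. \tag{9}
$$
The central estimate does not involve $h$.

**Lemma 7.** *Assume (9). Let $x,y,g\in\mathbb R^n$ satisfy*
$$
U^Tx=U^Ty,\qquad Pg=t\Lambda(y-x),\qquad \|U^Tg\|\le\xi\|x\|.
$$
*Then*
$$
2y^TA(g+\delta Py)+\varepsilon'\|y\|^2\le2x^TAg+\varepsilon\|x\|^2 .
$$

*Proof.* Put $e=y-x=Py-Px$ and $w=U^TA^Te$. Since $g=UU^Tg+t\Lambda e$, inequality (4) gives
$$
2e^TAg\le2\xi\|w\|\|x\|-t\|w\|^2+t\varrho_m^2\|e\|^2\le\frac{\xi^2}{t}\|x\|^2+t\varrho_m^2\|e\|^2 .
$$
By (8) and (9), $\xi^2/t=\varepsilon/2$ and $t\varrho_m^2\le\varepsilon/(18\gamma^2)\le\varepsilon'/2$. Therefore
$$
2e^TAg\le\frac\varepsilon2\|x\|^2+\varepsilon'\|Px\|^2+\varepsilon'\|Py\|^2. \tag{10}
$$

Assumption 1 and $\|A_{12}\|\le\mu\gamma$ give
$$
2y^TAPy\le-2\mu\|Py\|^2+2\mu\gamma\|U^Ty\|\|Py\|\le-\mu\|Py\|^2+\mu\gamma^2\|U^Ty\|^2 .
$$
Multiplying by $\delta$ and using $U^Ty=U^Tx$, we get
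$$
2\delta\,y^TAPy\le-2\varepsilon'\|Py\|^2+\frac\varepsilon4\|U^Tx\|^2. \tag{11}
$$

Add (10), (11) and the identity $\varepsilon'\|y\|^2=\varepsilon'\|Py\|^2+\varepsilon'\|U^Tx\|^2$. The terms in $\|Py\|^2$ cancel, and
$$
2e^TAg+2\delta\,y^TAPy+\varepsilon'\|y\|^2\le\Big(\frac\varepsilon2+\frac\varepsilon4+\varepsilon'\Big)\|x\|^2\le\varepsilon\|x\|^2 .
$$
This is the claim. ∎

We can now state the main result.

**Theorem 8.** *Let Assumption 1 and (9) hold. Let $h$ be arbitrary and let $\mathcal V\supseteq\mathcal K_m$ be any subspace. If $X$ is an $\varepsilon$-supersolution for $h$ on $\mathcal V$ with $\|XU\|\le\xi$, then*
$$
\widehat X=\Phi_t(X)+\delta P
$$
*is an $\varepsilon'$-supersolution for $h$ on the whole of $\mathbb R^n$. Moreover,*
$$
\widehat X\le X+\delta P,\qquad \mathrm{Range}(\widehat X-\delta I)\subseteq\mathcal K_m .
$$

*Proof.* Fix $y\in\mathbb R^n$, take $x\in\mathcal V$ as in (7), and put $g=Xx$. Then $\widehat Xy=g+\delta Py$, so
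$$
U^Ty=U^Tx,\qquad U^T\widehat Xy=U^TXx .
$$
Thus $h$ is evaluated at the same point for $(\widehat X,y)$ as for $(X,x)$. The hypotheses of Lemma 7 hold, and
$$
2y^TA\widehat Xy+h(U^Ty,U^T\widehat Xy)+\varepsilon'\|y\|^2\le2x^TAXx+h(U^Tx,U^TXx)+\varepsilon\|x\|^2\le0 .
$$
The remaining statements follow from Proposition 6 and $\widehat X-\delta I=\Phi_t(X)-\delta UU^T$. ∎

The arguments of $h$ are reproduced exactly, which is why no bound, continuity or convexity of $h$ is needed. With $\mathcal V=\mathbb R^n$ the theorem compresses a solution of the large problem. With $\mathcal V=\mathcal K_m$ it lifts a solution of the projected problem. The next corollary combines the two.

**Corollary 9.** *Let $X$ be an $\varepsilon$-supersolution for $h$ with $\|X\|\le\xi$.*

*(i) If (9) holds, there is an $\varepsilon'$-supersolution $X_m$ for $h$ on $\mathcal K_m$ with $X_m\le X+\delta P$.*

*(ii) Suppose that $48\gamma^3(\xi+\delta)\varrho_m\le\varepsilon$. Then there are $\varepsilon'$-supersolutions on $\mathcal K_m$ of norm at most $\xi+\delta$. Theorem 8, used with $(\varepsilon',\xi+\delta)$ in place of $(\varepsilon,\xi)$, turns each of them into an $\varepsilon/(64\gamma^4)$-supersolution on $\mathbb R^n$.*

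*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal K_m$. The matrix $\widehat X$ of Theorem 8 commutes with $\Pi$. Hence $X_m=\widehat X\Pi$ satisfies $0\le X_m\le\widehat X$, and $X_mx=\widehat Xx$ for $x\in\mathcal K_m$. This proves (i).

The hypothesis of (ii) is condition (9) for the pair $(\varepsilon',\xi+\delta)$. It also implies (9) for $(\varepsilon,\xi)$, so (i) provides the existence. ∎

By Proposition 5(ii), the hypothesis of Corollary 9(ii) is met with
$$
\dim\mathcal K_m=O\Big(\frac{\ell}{\cos\omega}\,\log(2\kappa)\,\log\Big(2\kappa+\frac{\kappa\mu\xi}{\varepsilon}\Big)\Big). \tag{12}
$$
The implied constant is absolute. In particular, it depends neither on $n$ nor on $h$.

As an application, consider robust $H_\infty$ state feedback. One seeks a common solution of
$$
A_iX+XA_i^T+X(DD^T-BB^T)X+C^TC\le-\varepsilon I,\qquad A_i=A+U\Theta_iU^T,\quad i=1,\dots,N,
$$
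where the columns of $B$, $D$ and $C^T$ lie in $\mathrm{Range}(U)$. By Schur complements, the projected inequalities and the norm bound are linear matrix inequalities in $Y^{-1}$, of order (12). If the large problem has a semidefinite solution of norm at most $\xi$, this small convex problem is feasible with margin $\varepsilon'$. Each of its solutions then gives an exact certificate for the large system.

### 3.3 Nonquadratic certificates

Lemma 7 concerns only vectors, so it also applies to Hamilton–Jacobi inequalities. Let $V$ be an orthonormal basis of $\mathcal K_m$.

**Theorem 10.** *Assume (9). Let $\varphi\in C^1(\mathbb R^n)$ be nonnegative, with $\varphi(x)\to\infty$ as $\|x\|\to\infty$. Suppose that, for all $x$, we have $\|U^T\nabla\varphi(x)\|\le2\xi\|x\|$ and*
$$
x^TA\nabla\varphi(x)+h\big(U^Tx,\tfrac12U^T\nabla\varphi(x)\big)\le-\varepsilon\|x\|^2. \tag{13}
$$
*Then there is a locally Lipschitz function*
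$$
\widehat\varphi(y)=\psi(V^Ty)+\delta\|Py\|^2,\qquad 0\le\psi(V^Ty)\le\varphi(y),
$$
*with the following property. At every point $y$, it is touched from above by a $C^1$ function that satisfies (13) at $y$ with margin $\varepsilon'$. In particular, $\widehat\varphi$ satisfies (13) with margin $\varepsilon'$ wherever it is differentiable.*

*Proof.* The minimum of $\varphi(x)+t(y-x)^T\Lambda(y-x)$ subject to $U^Tx=U^Ty$ is attained, and it depends only on $V^Ty$. Call it $\psi(V^Ty)$. The choice $x=y$ shows that it is at most $\varphi(y)$.

Let $x$ be a minimizer, $e=y-x$ and $g=\frac12\nabla\varphi(x)$. Stationarity gives $Pg=t\Lambda e$. The function
$$
z\mapsto\varphi(z-e)+t\,e^T\Lambda e+\delta\|Pz\|^2
$$
majorizes $\widehat\varphi$ and equals it at $y$. Its gradient at $y$ is $2(g+\delta Py)$. The inequality now follows from Lemma 7, as in Theorem 8.

Finally, $\varphi(x)\le\varphi(y)$, so $e$ stays bounded when $y$ does. The majorants are then uniformly Lipschitz on bounded sets, and hence $\widehat\varphi$ is locally Lipschitz. ∎

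For example, take a Lur'e system $\dot x=A^Tx+Uf(U^Tx)$ with continuous $f$, and put $h(v,w)=2w^Tf(v)$. Along trajectories, the upper right derivative of $\widehat\varphi$ is at most $-\varepsilon'\|x\|^2$. A Lyapunov function as in Theorem 10 can thus be replaced by one whose nonquadratic part involves only $\dim\mathcal K_m$ linear coordinates. These coordinates do not depend on $f$.

### 3.4 Optimality of the dimension

We now show that, in the worst case, no substantially smaller subspace can serve all $h$, whether or not it is of Krylov type.

**Theorem 11.** *Let $r\ge1$ be an integer, $\kappa_0>2$ and $L=\log(\kappa_0/2)$. Let $\varepsilon\in(0,1)$ be so small that*
$$
N:=\Big\lceil\frac{2L}{\pi^2}\log\frac{\pi}{8\kappa_0L\varepsilon}\Big\rceil\ge2 .
$$
*There are $A$ and $U$ with*
$$
\ell=2r,\quad\mu=\gamma=1,\quad\|A\|\le\kappa_0,\quad A_{22}=A_{22}^T,\quad\|A_{21}\|=1,\quad\mathrm{rank}(A_{21})=r,
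$$
*and quadratic forms $h_1,\dots,h_N$ having $\varepsilon$-supersolutions $X_i$ with $\|X_i\|\le3$, for which the following holds. If $\widehat X_i\le X_i+\varepsilon I$ are $0$-supersolutions for $h_i$, then*
$$
\dim\mathrm{Range}[\widehat X_1U,\dots,\widehat X_NU]\ge rN .
$$

The proof is in the Appendix.

For these data, Theorem 8 and Proposition 5(i) provide such matrices $\widehat X_i$ with all the columns of $\widehat X_iU$ in one subspace of dimension at most
$$
r\Big(2+\Big\lceil\frac2{\pi^2}\log(4\kappa_0)\log\frac{36}\varepsilon\Big\rceil\Big).
$$
The ratio of the two bounds tends to one if we let $\varepsilon\to0$ and then $\kappa_0\to\infty$.

## 4 Stabilizing low-rank solutions

We return to (1) and assume $\mathrm{Range}[B,C^T]\subseteq\mathrm{Range}(U)$. Let $V$ be an orthonormal basis of $\mathcal K_m$, and put $T_m=V^TAV$, $B_m=V^TB$ and $C_m=CV$. We solve the projected equation with a margin:
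$$
T_mY+YT_m^T-YB_mB_m^TY+C_m^TC_m+\varepsilon I=0. \tag{14}
$$

**Algorithm 1** (certified rational Krylov projection).
*Input:* $A,B,C,U,\mu$, a margin $\varepsilon>0$ and positive shifts $s_1,s_2,\dots$

Set $\delta=\varepsilon/(4\mu\gamma^2)$. For $m=1,2,\dots$:

1. Perform step $m$ of (3), and update $V,T_m,B_m,C_m$ and $\varrho_m$.
2. If (14) has no stabilizing solution, go to the next $m$. Otherwise call it $Y$ and set $\xi=\|Y\|+\delta$.
3. If $48\gamma^3\xi\varrho_m\le\varepsilon$, return $Z=\Phi_t(VYV^T)$ with $t=2\xi^2/\varepsilon$.

The matrix $U_\perp$ is never formed. We have $U_\perp W_0=PAU$, and $U_\perp H_j$ is obtained from the nonsingular bordered system
$$
\begin{bmatrix}A-s_jI&U\\U^T&0\end{bmatrix}\begin{bmatrix}U_\perp H_j\\ *\end{bmatrix}=\begin{bmatrix}U_\perp W_{j-1}\\0\end{bmatrix}.
$$
Step 3 involves only small matrices. Indeed $Z=V\widetilde YV^T$, where $\widetilde Y$ is given by (5) with $(Y,V^TPV,V^T\Lambda V)$ in place of $(X,P,\Lambda)$.

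**Theorem 12.** *Let Assumption 1 hold, let $\mathrm{Range}[B,C^T]\subseteq\mathrm{Range}(U)$, and let $(A,B)$ be stabilizable. Put $\tilde\varepsilon=8\gamma^2\varepsilon$. Algorithm 1 stops no later than the first $m$ for which*
$$
48\gamma^3\big(\|X(\tilde\varepsilon)\|+3\varepsilon/\mu\big)\varrho_m\le\varepsilon. \tag{15}
$$
*Its output $Z\ge0$ has rank at most $\ell(m+1)$. The matrix $A-\theta ZBB^T$ is stable for all $\theta\ge1/2$, and*
$$
X(0)\ \le\ J(Z)\ \le\ Z+\delta P\ \le\ X(\tilde\varepsilon)+\frac{3\varepsilon}{\mu}I. \tag{16}
$$

*Proof.* We first claim that if
$$
6\gamma\|X(\tilde\varepsilon)\|\varrho_m\le\tilde\varepsilon, \tag{17}
$$
then (14) has a stabilizing solution $Y$, and
$$
VYV^T\le X(\tilde\varepsilon)+\frac{2\varepsilon}\mu P. \tag{18}
$$
To see this, apply Corollary 9(i) to $X(\tilde\varepsilon)$ with margin $\tilde\varepsilon$. It gives an $\varepsilon$-supersolution $X_m$ on $\mathcal K_m$ that is bounded by the right-hand side of (18). By Lemma 3 for the projected data, $(T_m,B_m)$ is stabilizable and $Y\le V^TX_mV$. This proves the claim.

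Condition (15) implies (17). Since $\delta\le\varepsilon/(4\mu)$, inequality (18) gives $\xi\le\|X(\tilde\varepsilon)\|+3\varepsilon/\mu$. The test in step 3 is therefore passed.

Now let $m$ be the step at which the algorithm actually stops. The matrix $VYV^T$ is an $\varepsilon$-supersolution on $\mathcal K_m$, and the test implies (9). By Theorem 8, the matrix $\widehat Z=Z+\delta P$ satisfies
$$
\mathcal R(\widehat Z)\le-\varepsilon'I,\qquad \widehat Z\le VYV^T+\delta P,\qquad\|\widehat Z\|\le\xi .
$$
Since $PB=0$, we have $\widehat ZB=ZB$. Lemma 3 now gives the stability statement and the first two inequalities in (16).

For the last inequality, let $\lambda=64\gamma^4$. As $\lambda\ge1$,
$$
\mathcal R(\lambda\widehat Z)\le\lambda\mathcal R(\widehat Z)\le-\tilde\varepsilon I .
$$
Lemma 3 gives $\|X(\tilde\varepsilon)\|\le\lambda\xi$. Together with the test, this yields
$$
6\gamma\|X(\tilde\varepsilon)\|\varrho_m\le384\gamma^5\xi\varrho_m\le\tilde\varepsilon .
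$$
Thus (17) holds at the stopping step, and (18) completes the proof. ∎

The bound (16) has the form of a backward error. Up to the term $3\varepsilon/\mu$, the cost of the computed feedback is at most the optimal cost for the state weight $C^TC+\tilde\varepsilon I$. No smallness of $\varepsilon$ is required.

A forward bound follows if $X(0)$ is stabilizing. Let $\Gamma$ solve
$$
(A-X(0)BB^T)\Gamma+\Gamma(A-X(0)BB^T)^T=-I .
$$
Then $\mathcal R(X(0)+\tilde\varepsilon\Gamma)\le-\tilde\varepsilon I$, so Lemma 3 and (16) give
$$
\max\{\|Z-X(0)\|,\ \|J(Z)-X(0)\|\}\le\big(8\gamma^2\|\Gamma\|+3/\mu\big)\,\varepsilon .
$$

If $B$ is replaced by $\beta B$ with $\beta\ge1$, we can keep $U$, and $X(\tilde\varepsilon)$ does not increase by Lemma 3. The bound (15) on the number of steps therefore does not grow with the gain. For negative definite $A$ it becomes explicit, and all Newton–Kleinman iterates are covered too.

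**Corollary 13.** *Suppose that $A+A^T\le-2\mu I$ and $C\neq0$. Let $0<\tau\le1$ and $\varepsilon=\tau\|C\|^2/(8\gamma^2)$, and let $m$ satisfy*
$$
528\,\gamma^5\varrho_m\le\tau\mu. \tag{19}
$$
*Then the following hold for every $B$ with range in $\mathrm{Range}(U)$.*

*(i) Algorithm 1 stops after at most $m$ steps.*

*(ii) Let $Y_k$ be the Newton–Kleinman iterates for (14) started at $Y_0=0$. Put $\xi=\|C\|^2/\mu$ and $Z_k=\Phi_t(VY_kV^T)$, with $t$ as in (8). Then every $Z_k$, $k\ge1$, is stabilizing, and*
$$
Z_{k+1}\le Z_k,\qquad X(0)\le J(Z_k)\le Z_k+\delta P .
$$

*Proof.* With $\xi=\|C\|^2/\mu$ we have $\mathcal R(\xi I)\le-\|C\|^2I\le-\tilde\varepsilon I$. By Lemma 3, $\|X(\tilde\varepsilon)\|+3\varepsilon/\mu\le11\xi/8$. Hence (19) implies (15), which proves (i).

Since $T_m+T_m^T\le-2\mu I$, the guess $Y_0=0$ is stabilizing for (14), and $Y_1\le\xi I$. By Kleinman's theorem [17], the iterates exist and $0\le Y_{k+1}\le Y_k$ for $k\ge1$. The left-hand side of (14) at $Y_k$ equals
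$$
-(Y_k-Y_{k-1})B_mB_m^T(Y_k-Y_{k-1})\le0 .
$$
So $VY_kV^T$ is an $\varepsilon$-supersolution on $\mathcal K_m$ of norm at most $\xi$. As (19) implies (9), part (ii) follows from Theorem 8, Lemma 3 and the monotonicity of $\Phi_t$. ∎

For symmetric negative definite $A$, condition (19) holds with
$$
m=\Big\lceil\frac2{\pi^2}\log(4\kappa)\,\log\frac{1056\,\kappa^6}{\tau}\Big\rceil
$$
Zolotarev shifts. Neither this number nor the shifts depend on $B$ or $C$.

## 5 Examples

Two exact examples show that standard projection has no guarantee of this kind.

**Example 1** (the residual does not determine stability). Let $p=1$, and let $\mathcal V$ be a subspace that contains no nonzero $A$-invariant subspace. This is the case for a rational Krylov subspace of dimension less than $n$ generated by a vector $C^T$, if $A$ is symmetric with simple eigenvalues and $C^T$ has a component along every eigenvector.

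Let $Z$ be any symmetric matrix with range in $\mathcal V$ and $k:=ZB\ne0$. There is $\lambda>\|A\|$ with $v=(\lambda I-A)^{-1}k\notin\mathcal V$. Otherwise the Neumann series would give $A^jk\in\mathcal V$ for all $j\ge0$.

Choose $w\perp\mathcal V$ with $(B+w)^Tv=-1$, and put $\widetilde B=B+w$. Then $Z\widetilde B=ZB$, so $Z$ has the same Riccati residual for $\widetilde B$ as for $B$. However,
$$
(A-Z\widetilde B\widetilde B^T)v=Av+k=\lambda v,
$$
so the closed loop is unstable.

The Galerkin method and the method of [21] see $B$ only through its projection onto $\mathcal V$. They return the same $Z$ for both inputs. Hence, on spaces generated by $C^T$ alone, neither a residual tolerance nor a dimension below $n$ guarantees stability uniformly in $B$.

**Example 2** (a counterexample to the stability theorem of [21]). The theorem in [21, Section 4] concerns negative definite $A$. It states that the projected Newton–Kleinman iterates are stabilizing for all step sizes in $(0,2]$, under either of two hypotheses. For $B=C^T$, both reduce to the bound $\|L_{k+1}\|_F\le\sigma_q^2(C)$ on the Lyapunov residual $L_{k+1}$. Take
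$$
A=\begin{bmatrix}-1&-2&-2\\2&-1&-2\\2&-1&-3\end{bmatrix},\qquad B=C^T=10e_1 .
$$
Then $A+A^T<0$. Since $A(1,2,0)^T=-5e_1$, the first extended Krylov subspace is spanned by $e_1$ and $e_2$. Starting from $X_0=0$, the first Galerkin solution and its Lyapunov residual are
$$
\widetilde X_1=\begin{bmatrix}30&10&0\\10&20&0\\0&0&0\end{bmatrix},\qquad L_1=50(e_1e_3^T+e_3e_1^T).
$$
Thus $\|L_1\|_F=50\sqrt2<100=\sigma_1^2(C)$. The step is accepted for any forcing parameter of at least $1/\sqrt2$. Nevertheless,
$$
\det(A-\lambda\widetilde X_1BB^T)=1000\lambda-5 .
$$
The closed loop therefore has a positive eigenvalue for every step size $\lambda>1/200$.

This includes the step chosen by exact line search. Indeed,
$$
10^{-4}\|\mathcal R(\lambda\widetilde X_1)\|_F^2=(1-\lambda)^2+\tfrac12\lambda^2-1800\lambda^2(1-\lambda)+10^6\lambda^4
$$
is strictly decreasing on $[0,1/100]$. The proof in [21] uses $z^*C^TCz\ge\sigma_q^2(C)$ for unit vectors outside $\mathrm{Ker}(C)$, whereas this is guaranteed only for unit vectors orthogonal to $\mathrm{Ker}(C)$.

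## 6 Conclusions

Under Assumption 1, a single rational Krylov subspace reduces every strict inequality of the form (2) to a small one, with a controlled loss of margin. The dimension depends on the remaining terms only through the margin and the norm of a solution, and it is asymptotically optimal in the sense of Theorem 11. For the Riccati equation, three changes to the Galerkin method make its output stabilizing: including $B$ in the starting block, adding a margin, and applying the map (5).

The analysis is in exact arithmetic, and we report no numerical experiments. The powers of $\gamma$ enter the dimension only through a logarithm, but they may matter in floating-point arithmetic. Reducing them, and treating matrices for which $A+A^T$ has many positive eigenvalues, are natural next steps.

## Appendix

*Proof of Theorem 11.* First let $r=1$. Put $\eta=L/(N-1)$ and $\nu_j=2e^{(j-1)\eta}\in[2,\kappa_0]$ for $j=1,\dots,N$. Let $n=N+2$, $U=[e_1,e_2]$ and $a=N^{-1/2}(1,\dots,1)^T$. Define
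$$
A=\begin{bmatrix}-I_2&0\\ [a,\,0]&I_N-\mathrm{diag}(\nu_j)\end{bmatrix},\qquad
\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
h_i(v,w)=2\nu_iv^T\Omega w+2\|v\|^2 .
$$
The matrix $A$ has the stated properties. With $A_i=A+\nu_iU\Omega U^T$, inequality (2) reads
$$
A_iX+XA_i^T+2UU^T\le-\varepsilon I .
$$

Let $S_i$ and $\Gamma_i$ solve
$$
A_iS_i+S_iA_i^T=-2UU^T,\qquad A_i\Gamma_i+\Gamma_iA_i^T=-I .
$$
Since $A_i+A_i^T\le-I$, we have $0\le\Gamma_i\le I$ and $0\le S_i\le2I$. Hence $X_i=S_i+\varepsilon\Gamma_i$ is an $\varepsilon$-supersolution of norm at most 3. Every $0$-supersolution dominates $S_i$, so
$$
\|\widehat X_i-S_i\|\le2\varepsilon. \tag{20}
$$

The leading $2\times2$ block of $S_i$ is $I_2$. Row $j$ of its lower left block, say $\sigma_j$, then solves $\sigma_j(\nu_jI+\nu_i\Omega)=N^{-1/2}(1,0)$. The first entry of this row is
$$
\frac1{\sqrt N}\,\frac{\nu_j}{\nu_i^2+\nu_j^2}=\frac{\mathrm{sech}((i-j)\eta)}{2\nu_i\sqrt N}.
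$$
Therefore
$$
M:=U_\perp^T[S_1e_1,\dots,S_Ne_1]=N^{-1/2}\,\Sigma\,\mathrm{diag}\big(1/(2\nu_i)\big),
$$
where $\Sigma$ is the Toeplitz matrix with entries $\mathrm{sech}((i-j)\eta)$.

By Poisson summation, the symbol of $\Sigma$ satisfies, for $|\vartheta|\le\pi$,
$$
\sum_{k\in\mathbb Z}\mathrm{sech}(k\eta)e^{\mathrm ik\vartheta}
=\frac\pi\eta\sum_{k\in\mathbb Z}\mathrm{sech}\frac{\pi(\vartheta+2\pi k)}{2\eta}\ \ge\ \frac\pi\eta\,e^{-\pi^2/(2\eta)} .
$$
This is a lower bound for the eigenvalues of $\Sigma$. The choice of $N$ gives $\pi e^{-\pi^2/(2\eta)}>8\kappa_0L\varepsilon$, and $N\eta\le2L$. Hence
$$
\sigma_{\min}(M)\ge\frac{\pi e^{-\pi^2/(2\eta)}}{2\kappa_0\eta\sqrt N}>2\varepsilon\sqrt N .
$$
By (20), the matrix $U_\perp^T[\widehat X_1e_1,\dots,\widehat X_Ne_1]$ is within $2\varepsilon\sqrt N$ of $M$. It is therefore nonsingular, which proves the case $r=1$.

For general $r$, replace $A,U,\Omega,S_i,\Gamma_i$ and $e_1$ by their Kronecker products with $I_r$. Then $M$ becomes $M\otimes I_r$ and both norm estimates are unchanged. The rank is thus at least $rN$. ∎
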